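# Sharp sample size thresholds for the indirect effects of many independent mediators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint natural indirect effect of several mediators is the sum of their individual effects, their pairwise interactions, their three-way interactions, and so on. Roy, Daniels, Kelly and Roy (2022) proposed to estimate this decomposition without a parametric outcome model. We determine how well any method can do so in a randomized trial with $n$ subjects per arm, a binary outcome with unrestricted regression, and $Q$ mediators that are independent within each arm. The mediators are either normal with unit variance, or binary with treated-arm probabilities bounded away from 0 and 1. Treatment moves their mean vector by a bounded Euclidean distance.

For each fixed $k$, the total of the $k$-way terms has minimax error of order $\min\{1,n^{-1/2}(1+Q/n)^{k/2}\}$. Successive orders thus become estimable beyond the sample sizes $Q^{1/2},Q^{2/3},Q^{3/4},\dots$. The joint effect is uniformly consistently estimable if and only if $Q\le n^{1+o(1)}$. For normal mediators, its minimax error converges to an explicit constant between any two successive thresholds. Again for normal mediators, a single probit outcome model needs only $n\gg Q^{1/2}$, whereas a mixture of $K$ probit models admits no uniformly consistent estimator when $n\ll Q^{1-1/(2K)}$.

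## 1 Introduction

Many studies record a large number of mediators at the same time and ask how much of a treatment effect passes through them. A common answer is to fit parametric models and add up the effects of the individual mediators, as in Wang et al. (2013) and Sohn and Li (2019). Taguri et al. (2018) and Kim et al. (2019) defined decompositions that also allow the mediators to interact. Roy et al. (2022) proposed to estimate such a decomposition with a three-level enriched Dirichlet process mixture. Their outcome regression is a mixture of generalized linear models, and their mediators are independent within clusters so that many can be included. Their large sample theory concerns a fixed sample space and gives no rate for the causal effects.

Recent theory for many mediators restricts the outcome model. Lahiry et al. (2026) study linear models, and Zhao et al. (2026) study sparse single-index models. For related causal functionals, Chen et al. (2024) obtain root-$n$ estimators under generalized linear models when the dimension is proportional to $n$. Su et al. (2023) need no outcome model, but require the dimension to be much smaller than $n$.

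The closest result we know of comes from the covariate shift literature. Adil and Błasiok (2025) estimate the mean of an arbitrary bounded function under one isotropic normal law, using labelled observations from a nearby one. In dimension $Q$ they reach accuracy $\eta$ with $O(Q/\eta^2)$ observations. This is essentially the problem of estimating the joint indirect effect of $Q$ normal mediators.

Our objective is to find the cost of the two aims of Roy et al. (2022): (a) *leaving the outcome regression unrestricted* and (b) *going beyond the sum of the individual effects*. We work in a favourable case of their setting, with randomized treatment, no confounders, and independent normal or binary mediators. We prove lower bounds for all estimators, Bayesian or not, and construct estimators that match them. Each order of the decomposition has its own threshold $Q^{k/(k+1)}$. For normal mediators, the sample size needed for a fixed accuracy in the joint effect is sublinear in $Q$. We find its exponent, which jumps at explicit levels of accuracy.

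Several of our tools have precedents.

- Matching polynomial approximation with a dual lower bound goes back to Lepski et al. (1999) and Cai and Low (2011).
- Diakonikolas et al. (2021) use functions of a hidden direction with vanishing Hermite coefficients, and their duality with $L_1$ approximation, to prove statistical query lower bounds. Our bounds are information-theoretic, and must allow for the control arm, which partly reveals the direction.
- The second moment method is as in Ingster and Suslina (2003).
- Kong and Valiant (2018) found sublinear sample sizes with accuracy-dependent exponents for a different problem, the explained variance of a linear model with unknown covariance.

Section 2 defines the effects and Section 3 the models. Section 4 states the results, Section 5 describes the estimators, and Section 6 discusses limitations. The proofs are in the Appendix.

## 2 Causal Effects and Assumptions

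Let $A$ be a binary treatment, $M=(M_1,\dots,M_Q)$ the mediators and $Y$ a binary outcome. For $S\subseteq\{1,\dots,Q\}$, let $M^S$ have coordinates $M_q(0)$ for $q\in S$ and $M_q(1)$ otherwise. The indirect effect through $S$ is
$$\mathrm{JNIE}_S=E[Y(1,M^{\emptyset})-Y(1,M^S)].$$
Singletons give the individual effects and pairs give the pairwise effects. The full set gives the *joint natural indirect effect*, written JNIE.

We adopt the three identifying assumptions of Roy et al. (2022):

1. Treatment is ignorable.
2. The law of the treated outcome given the mediators does not depend on which treatments induced them.
3. The mediators are independent across the two worlds. As in their identification proof, we take this to mean that the vectors $M(0)$ and $M(1)$ are independent.

Suppose that $M$ has a product law $F_a=\bigotimes_qF_{aq}$ in arm $a$. Put
$$f(m)=\tfrac12-E(Y\mid A=1,M=m),\qquad w_q=\frac{dF_{0q}}{dF_{1q}}.$$
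Their identification formula then becomes
$$\mathrm{JNIE}_S=\int f\Big(\prod_{q\in S}w_q-1\Big)dF_1=\sum_{\emptyset\ne T\subseteq S}I_T,\qquad I_T=\int f\prod_{q\in T}(w_q-1)\,dF_1. \tag{1}$$
Thus $I_{\{q\}}$ is an individual effect, and $I_{\{q,r\}}=\mathrm{JNIE}_{\{q,r\}}-\mathrm{JNIE}_{\{q\}}-\mathrm{JNIE}_{\{r\}}$ is a pairwise interaction.

**Definition 2.1.** The *indirect effect of order $k$* is
$$\Gamma_k=\sum_{|T|=k}I_T=\int f\,e_k(w_1-1,\dots,w_Q-1)\,dF_1,$$
where $e_k$ is the $k$th elementary symmetric polynomial. We also write $\Gamma_0=\int f\,dF_1$.

By (1), $\mathrm{JNIE}=\Gamma_1+\dots+\Gamma_Q$. The additive approach reports $\Gamma_1$.

## 3 Models for the Observed Data

We observe $(M,Y)$ for $n$ independent subjects in each arm. Let $\theta_a$ be the mean of $F_a$ and let $\delta=\theta_0-\theta_1$. Fix $\Delta>0$ and $\tau\in(0,1/2]$. We consider three models.

- $\mathcal N$: $F_a=N(\theta_a,I_Q)$ with $\|\delta\|_2\le\Delta$. The outcome regression is unrestricted.
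- $\mathcal B$: $F_{aq}=\mathrm{Bernoulli}(\theta_{aq})$ with $\tau\le\theta_{1q}\le1-\tau$ and $\|\delta\|_2\le\Delta$. The outcome regression is unrestricted.
- $\mathcal N_K$: the submodel of $\mathcal N$ in which, for arbitrary mixing weights and coefficients,
$$P(Y=1\mid A=a,M=m)=\sum_{j=1}^K\pi_j\,\Phi(b_j+b_j'a+\beta_j^{T}m).$$

The model $\mathcal N_K$ is the mixture of Roy et al. (2022) with $K$ probit outcome clusters that share their mediator and treatment parameters. Every law in these models is compatible with the identifying assumptions: take all the $M_q(a)$ independent, and generate the outcomes from a further independent uniform variable.

The bound on $\delta$ prevents the overlap between the arms from vanishing as $Q$ grows. Writing $\chi_q^2=\int(w_q-1)^2dF_{1q}$, we have $\sum_q\chi_q^2\le\Lambda$, where $\Lambda=e^{\Delta^2}-1$ in $\mathcal N$ and $\Lambda=2\Delta^2/\tau$ in $\mathcal B$. The products $\prod_{q\in T}(w_q-1)$ are orthogonal and $|f|\le1/2$, so
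$$\Gamma_k^2\le\frac{\Lambda^k}{4\,k!},\qquad \Big(\sum_{k>d}\Gamma_k\Big)^2\le\frac{e^{\Lambda}\Lambda^{d+1}}{4\,(d+1)!}. \tag{2}$$

For an effect $\vartheta$ and a model $\mathcal M$, the minimax error is
$$R(\vartheta;\mathcal M)=\inf_{\hat\vartheta}\sup_{\mathcal M}\{E(\hat\vartheta-\vartheta)^2\}^{1/2}.$$
Positive constants $c,C$ depend only on $\Delta$ and $\tau$. Constants $c_k,C_k$ may also depend on $k$.

## 4 Theoretical Development

### 4.1 The effect of each order

**Theorem 4.1.** *Fix $k\ge1$ and let $\mathcal M$ be $\mathcal N$ or $\mathcal B$. For all $n\ge1$ and $Q\ge k$,*
$$c_k\le\frac{R(\Gamma_k;\mathcal M)}{\min\{1,\;n^{-1/2}(1+Q/n)^{k/2}\}}\le C_k.$$

Hence $\Gamma_k$ is uniformly consistently estimable exactly when $n/Q^{k/(k+1)}\to\infty$. The sum of the individual effects needs $n\gg Q^{1/2}$. Its first correction, the sum of the pairwise interactions, needs $n\gg Q^{2/3}$.

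### 4.2 The joint effect

Let $\zeta$ be standard normal and let $W_x(z)=e^{xz-x^2/2}$. Define
$$\lambda_k=\tfrac12\min_{\deg p\le k}E|W_\Delta(\zeta)-p(\zeta)|,$$
where the minimum is over polynomials. Lemma A.1 shows that $\lambda_k$ decreases strictly to zero. It also shows that
$$\lambda_k=\tfrac12+\sum_{j=1}^{k+1}(-1)^j\Phi(x_j-\Delta) \tag{3}$$
for nodes $x_1>\dots>x_{k+1}$ that depend only on $k$.

**Theorem 4.2.** *Fix $k\ge0$ and let $Q\to\infty$.*

*(a) If $n/Q^{k/(k+1)}\to\infty$, then $\limsup R(\mathrm{JNIE};\mathcal N)\le\lambda_k$.*

*(b) If $n/Q^{(k+1)/(k+2)}\to0$, then $\liminf R(\mathrm{JNIE};\mathcal N)\ge\lambda_k$.*

*When both conditions hold, $R(\mathrm{JNIE};\mathcal N)\to\lambda_k$.*

The limiting error is therefore a staircase in $\log n/\log Q$. Its first three steps are as follows.

| Sample size | Nodes | Limiting error for $\Delta=1$ |
|---|---|---|
| $1\ll n\ll Q^{1/2}$ | $0$ | $\lambda_0\approx0.34$ |
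| $Q^{1/2}\ll n\ll Q^{2/3}$ | $\pm\Phi^{-1}(3/4)$ | $\lambda_1\approx0.17$ |
| $Q^{2/3}\ll n\ll Q^{3/4}$ | $0,\ \pm\sqrt{2\log2}$ | $\lambda_2\approx0.07$ |

For a fixed accuracy $\eta\in(\lambda_k,\lambda_{k-1})$, the smallest sufficient sample size has exact order $Q^{k/(k+1)}$. This improves on the linear dependence in Adil and Błasiok (2025), and cannot be improved further. The comparison also holds for their noiseless labels, since the laws used for (b) have deterministic outcomes and the proof of (a) needs only $0\le Y\le1$.

The lower bound also limits tests and intervals.

**Corollary 4.1.** *Fix $k\ge1$, and let $Q\to\infty$ with $n=o(Q^{(k+1)/(k+2)})$. In the model $\mathcal N$:*

*(a) For any level $\alpha$ tests of the hypothesis that every $\mathrm{JNIE}_S$ is zero, there are laws with $\mathrm{JNIE}=\lambda_k$ and $\Gamma_1,\dots,\Gamma_k\to0$ at which the power is at most $\alpha+o(1)$.*

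*(b) Any interval for JNIE with uniform coverage $1-\alpha$ contains $[-\lambda_k,\lambda_k]$ with probability at least $1-2\alpha-o(1)$, under some law at which every $\mathrm{JNIE}_S$ is zero.*

Part (a) applies in particular to tests of additivity, $\mathrm{JNIE}=\Gamma_1$. With $o(Q^{2/3})$ subjects, a gap of about $\lambda_1$ between the joint effect and the sum of the individual effects can be undetectable.

The next theorem describes the range in which the steps accumulate.

**Theorem 4.3.** *(a) Let $\mathcal M$ be $\mathcal N$ or $\mathcal B$, and let $n\to\infty$. Then $R(\mathrm{JNIE};\mathcal M)\to0$ if and only if $\limsup(\log Q/\log n)\le1$.*

*(b) Suppose $n\ge40$ and $n\log n\le Q\le n^2$, and put $\ell=\log n/\log(Q/n)$. Then*
$$c^{\ell}\ell^{-\ell/2}\le R(\mathrm{JNIE};\mathcal N)\le C^{\ell}\ell^{-\ell/2}.$$

For example, if $Q=\lceil n(\log n)^a\rceil$ with fixed $a\ge1$, the minimax error in $\mathcal N$ is $n^{-1/(2a)+o(1)}$. A logarithmic change in the number of mediators changes the power of $n$.

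### 4.3 Mixtures of probit regressions

Thresholds above $Q^{1/2}$ already appear with two outcome clusters.

**Theorem 4.4.** *Let $Q\to\infty$.*

*(a) If $n/Q^{1/2}\to\infty$, then $R(\mathrm{JNIE};\mathcal N_1)\to0$.*

*(b) For fixed $K\ge1$, if $n=o(Q^{1-1/(2K)})$, then $\liminf R(\mathrm{JNIE};\mathcal N_K)>0$.*

Allowing a second cluster raises the required exponent from $1/2$ to at least $3/4$. If the number of clusters is unbounded, as in a Dirichlet process mixture, the condition for uniform consistency is the same as for an unrestricted regression. No choice of prior can weaken that condition.

## 5 Computations

Let $\bar M_{aq}$ be the sample mean of mediator $q$ in arm $a$. Let $\hat F_{aq}$ be the conditional law of one observation given this mean. It equals $N(\bar M_{aq},1-1/n)$ in $\mathcal N$ and $\mathrm{Bernoulli}(\bar M_{aq})$ in $\mathcal B$.

Let $\mathcal E$ be the event that no $\hat F_{1q}$ is a point mass. On $\mathcal E$, put $\hat w_q=d\hat F_{0q}/d\hat F_{1q}$ and
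$$\hat\Gamma_k=\frac1n\sum_{i:A_i=1}\big(\tfrac12-Y_i\big)\,e_k\big(\hat w_1(M_{i1})-1,\dots,\hat w_Q(M_{iQ})-1\big).$$
Off $\mathcal E$, put $\hat\Gamma_k=0$. No outcome model is fitted. The usual recursion for elementary symmetric polynomials gives $\hat\Gamma_1,\dots,\hat\Gamma_k$ in $O(nQk)$ operations.

**Proposition 5.1.** *Let $n\ge40$. In $\mathcal N$, and in $\mathcal B$ provided $Q\le n^2$, we have for every $k\ge0$*
$$E(\hat\Gamma_k-\Gamma_k)^2\le\frac Cn\Big\{1+\frac{C^k(1+Q/n)^k}{k!}\Big\}.$$

The upper bound in Theorem 4.3(b) is attained by $\sum_{k=1}^{\lfloor\ell\rfloor}\hat\Gamma_k$. The constant in Theorem 4.2 is attained as follows.

(a) Find the polynomial $p_k=\sum_{j=0}^k\gamma_j\Delta^jH_j/j!$ that interpolates $W_\Delta$ at $x_1,\dots,x_{k+1}$. Here $H_j$ are the Hermite polynomials, defined by $W_x=\sum_jx^jH_j/j!$.

(b) Multiply all the mediator vectors by one uniformly random orthogonal matrix, and compute $\hat\Gamma_0,\dots,\hat\Gamma_k$ from the rotated data.

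(c) Report $\sum_{j=0}^k\gamma_j\hat\Gamma_j-\hat\Gamma_0$.

Averaging over the rotation removes the randomization without increasing the error.

## 6 Discussion

In the models studied here, the order of interaction that the data can support is governed by $\log n/\log(Q/n)$ when $Q\gg n$. For normal mediators with $Q^{1/2}\ll n\ll Q^{2/3}$, an asymptotically minimax estimator of the joint effect uses only the mean treated outcome and a sum of individual effects. In that range, modelling interactions cannot improve the limiting worst-case error.

The lower bounds hold in every larger model, including models with confounders or several mediator clusters. The upper bounds use independence of the mediators and, in the normal case, known variances. All the results are worst-case statements, and sparsity or other structure may permit better rates.

We have not determined the limiting error at the thresholds themselves, the step heights for binary mediators, or the exact threshold in $\mathcal N_K$ for $K\ge2$.

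# Appendix

## A Proofs

Throughout, $Z\sim N(0,I_Q)$. We use the standard identity $E[H_i(\zeta)H_j(\zeta')]=j!\,t^j1\{i=j\}$ for jointly normal standard variables with correlation $t$. For bounded $g$, write
$$G_g(x)=E[g(\zeta)W_x(\zeta)]=\sum_j\frac{x^j}{j!}E[g(\zeta)H_j(\zeta)].$$
This function is entire, and it equals $Eg(\zeta+x)$ for real $x$.

### A.1 Two approximation lemmas

The first lemma is an instance of Markov's classical criterion for best $L_1$ approximation (see Pinkus, 1989).

**Lemma A.1.** *For each $k\ge0$ there are nodes $x_1>\dots>x_{k+1}$ such that $s_k(z)=\operatorname{sign}\prod_j(z-x_j)$ is orthogonal, under $N(0,1)$, to all polynomials of degree at most $k$. Moreover:*

*(i) $E[s_k(\zeta)H_{k+1}(\zeta)]>0$, and $G_{s_k}(x)>0$ for all $x>0$;*

*(ii) $2\lambda_k=G_{s_k}(\Delta)=E|W_\Delta(\zeta)-p_k(\zeta)|$;*

*(iii) formula (3) holds, and $\lambda_k$ decreases strictly to zero.*

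*Proof.* The theorem of Hobby and Rice (1965) states that any $k+1$ integrable functions on $[0,1]$ are all orthogonal to some $\pm1$-valued step function with at most $k+1$ jumps. Apply it to the powers $0,\dots,k$ of $\Phi^{-1}$, and transfer the step function to the real line. It must have exactly $k+1$ jumps, since otherwise a polynomial of degree at most $k$ would share its signs. This gives $s_k$.

The polynomials $H_{k+1}$ and $\prod_j(z-x_j)$ are both monic of degree $k+1$. Hence $E[s_kH_{k+1}]=E|\prod_j(\zeta-x_j)|>0$.

For $x>0$, let $p$ interpolate $W_x$ at the nodes. Since $W_x^{(k+1)}>0$, the interpolation remainder formula shows that $W_x-p$ has sign $s_k$. So $G_{s_k}(x)=E|W_x-p|>0$. Any $p'$ of degree at most $k$ satisfies
$$E|W_x-p'|\ge E[s_k(W_x-p')]=G_{s_k}(x).$$
This proves (i) and (ii).

For $x=\Delta$ and $p'=p_{k-1}$ the inequality is strict, because the residual has sign $s_{k-1}\ne s_k$. Convergence of the Hermite series gives $\lambda_k\to0$. Finally, $s_k(z)=1+2\sum_j(-1)^j1\{z<x_j\}$ almost everywhere, which gives (3). ∎

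In $\mathcal N$, write $\delta=\|\delta\|_2u$ with $u$ a unit vector, and define
$$h_k=\frac{\|\delta\|_2^k}{k!}E[f(\theta_1+Z)H_k(u^TZ)].$$
These are the Taylor coefficients of $t\mapsto Ef(\theta_1+t\delta+Z)$. Like JNIE, they are unchanged by a rotation of the mediators.

**Lemma A.2.** *In $\mathcal N$, $|\Gamma_k-h_k|\le C_k\|\delta\|_\infty$.*

*Proof.* We have $\Gamma_0=h_0$, so let $k\ge1$. Here $w_q=W_{\delta_q}(Z_q)$, and
$$E\Big[W_{t\|\delta\|_2}(u^TZ)\prod_{q\in T}(w_q-1)\Big]=\prod_{q\in T}(e^{t\delta_q^2}-1).$$
For $|T|=k$, the coefficient of $t^k$ is $\prod_{q\in T}\delta_q^2$. Write $\chi^2$ and $\delta^2$ for the vectors $(\chi_q^2)$ and $(\delta_q^2)$. Then
$$E\Big[e_k(w-1)-\frac{\|\delta\|_2^k}{k!}H_k(u^TZ)\Big]^2=e_k(\chi^2)-2e_k(\delta^2)+\frac{\|\delta\|_2^{2k}}{k!}.$$
Put $a=\|\delta\|_\infty^2$. We have $\chi_q^2=e^{\delta_q^2}-1\le e^a\delta_q^2$. Counting tuples with a repeated index gives
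$$0\le\|\delta\|_2^{2k}-k!\,e_k(\delta^2)\le\binom k2a\|\delta\|_2^{2k-2}.$$
The mean square above is therefore at most $C_ka$. The lemma follows from the Cauchy–Schwarz inequality. ∎

### A.2 The construction for the lower bounds

Let $g:\mathbb R\to[-1,1]$ be continuous almost everywhere. Suppose it is orthogonal, under $N(0,1)$, to all polynomials of degree less than $j$, where $j\ge1$. Let $0<\varepsilon\le1$. Draw $\sigma$ uniformly from $\{-1,1\}^Q$ and set
$$u=\sigma/\sqrt Q,\qquad\theta_1=0,\qquad\theta_0=\Delta u,\qquad f(m)=\tfrac\varepsilon2g(u^Tm).$$
Set all control outcomes to zero. Let $P_{\varepsilon g}$ be the law of the whole sample, averaged over $\sigma$. Define $P_0$ in the same way with $f=0$, so that every indirect effect vanishes.

We use the usual two-point inequality. If an effect is constant on the supports of two priors, with values $v$ and $v'$, and the averaged laws are $P$ and $P'$, then
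$$R\ge\tfrac12|v-v'|\{1-\mathrm{TV}(P,P')\},\qquad \mathrm{TV}(P,P')\le\tfrac12\sqrt{\chi^2(P\|P')}. \tag{4}$$

**Lemma A.3.** *Let $\rho\ge2n\Delta^2/Q$. Put $b=4$ if $j\ge2$, and $b=2/\rho$ if $j=1$. If $2bn\varepsilon^2<Q$, then*
$$1+\chi^2(P_{\varepsilon g}\|P_0)\le\exp\{n\varepsilon^2(2\rho)^j\}\,(1-2bn\varepsilon^2/Q)^{-1/2}. \tag{5}$$
*In particular, for fixed $j$, $\mathrm{TV}(P_g,P_0)\to0$ whenever $n=o(Q^{j/(j+1)})$.*

*Proof.* Let $X$ denote the control mediators. Let $Z_1,\dots,Z_n$ be the treated mediator vectors, and put $\xi_i=1-2Y_i$. The mediators have the same law under both mixtures, and the $Z_i$ are independent of $(\sigma,X)$. Hence
$$\frac{dP_{\varepsilon g}}{dP_0}=\sum_\sigma P(\sigma\mid X)\prod_{i=1}^n\{1+\varepsilon\xi_ig(u^TZ_i)\}.$$
Let $\sigma,\sigma'$ be conditionally independent draws from $P(\cdot\mid X)$, and put $\omega=Q^{-1}\sum_q\sigma_q\sigma_q'$. Squaring and integrating gives
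$$1+\chi^2(P_{\varepsilon g}\|P_0)=E\Big(1+\varepsilon^2\sum_{i\ge j}g_i^2\omega^i\Big)^n\le E\exp(n\varepsilon^2|\omega|^j),$$
where $g_i=E[gH_i]/\sqrt{i!}$ and $\sum_ig_i^2\le1$.

The prior and the likelihood of $X$ both factor over $q$. So the signs $\sigma_q\sigma_q'$ are, unconditionally, independent and identically distributed. Put $v=n\Delta^2/Q$. The posterior mean of $\sigma_q$ is $\tanh(n\Delta\bar M_{0q}/\sqrt Q)$, and the argument of $\tanh$ is $N(\sigma_qv,v)$ given $\sigma_q$. Therefore
$$0\le r:=E\omega=E\tanh^2(v+\sqrt v\,\zeta)\le\min(1,v+v^2)\le2v\le\rho.$$

If $|\omega-r|\le\rho$, then $|\omega|\le2\rho$. Otherwise $|\omega|\le\min(1,2|\omega-r|)$. In both cases
$$|\omega|^j\le(2\rho)^j+b(\omega-r)^2.$$
Hoeffding's lemma gives $Ee^{x(\omega-r)}\le e^{x^2/(2Q)}$. With $\zeta$ independent of $\omega$, it follows that for $0\le2y<Q$,
$$Ee^{y(\omega-r)^2}=Ee^{\sqrt{2y}\,\zeta(\omega-r)}\le(1-2y/Q)^{-1/2}.$$
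This proves (5).

For the last claim, take $\rho=2n\Delta^2/Q$ if $j\ge2$. If $j=1$, take $\rho=Q^{-1/2}$, which is admissible for large $Q$. In each case both factors in (5) tend to one. ∎

To obtain laws in $\mathcal B$, replace each mediator by $1\{M_q>0\}$. The resulting success probabilities are $1/2$ under treatment and $\Phi(\Delta\sigma_q/\sqrt Q)$ under control. The new regression is the conditional expectation of the old one given the signs, and the new effects are defined from it by (1). This *binary version* cannot increase total variation distances.

**Lemma A.4.** *In either version, $\Gamma_k/\varepsilon$ and $\mathrm{JNIE}/\varepsilon$ do not depend on $\sigma$ or $\varepsilon$. Put $D=\Delta$ in the normal version and $D=2\Delta/\pi$ in the binary version. For fixed $g$ and $k$, as $Q\to\infty$,*
$$\frac{\Gamma_k}{\varepsilon}\to\frac{D^k}{2\,k!}E[gH_k],\qquad\frac{\mathrm{JNIE}}{\varepsilon}\to\tfrac12G_g(D).$$
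*In the normal version the second relation is an equality for every $Q$.*

*Proof.* The effects are linear in $\varepsilon$, and the substitution $Z_q\mapsto\sigma_qZ_q$ removes $\sigma$. The normal case follows from (1), $Eg(\zeta)=0$ and Lemma A.2.

In the binary case take $\sigma=(1,\dots,1)$ and $\beta=2\Phi(\Delta/\sqrt Q)-1$. For complex $t$,
$$\frac2\varepsilon\sum_{k\ge0}t^k\Gamma_k=E\Big[g(u^TZ)\prod_q(1+t\beta\operatorname{sign}Z_q)\Big]. \tag{6}$$
The pair $(u^TZ,\;Q^{-1/2}\sum_q\operatorname{sign}Z_q)$ converges in law to a standard normal pair $(\zeta,\zeta')$ with correlation $\sqrt{2/\pi}$. Also $\beta\sqrt Q\to\Delta'=\Delta\sqrt{2/\pi}$. Expanding the logarithm shows that the product in (6) converges, jointly with $u^TZ$, to $W_{t\Delta'}(\zeta')$.

The second absolute moment of the product is $(1+|t|^2\beta^2)^Q\le e^{|t|^2\Delta^2}$. So (6) is locally bounded in $t$, and by uniform integrability it converges to
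$$E[g(\zeta)W_{t\Delta'}(\zeta')]=G_g(2\Delta t/\pi).$$
Cauchy's formula gives convergence of the coefficients. Taking $t=1$ gives the claim for JNIE, since $\Gamma_0=0$. ∎

### A.3 Proof of Proposition 5.1

Let $\mathcal T$ be the collection of all the sample means. Define $\tilde\Gamma_k$ by
$$\Psi(t)=\sum_kt^k\tilde\Gamma_k=\int f\;d\bigotimes_q\{(1-t)\hat F_{1q}+t\hat F_{0q}\}.$$
The measures $\hat F_{aq}$ are independent and unbiased for $F_{aq}$. Hence $E\tilde\Gamma_k=\Gamma_k$.

*Step 1: the variance given $\mathcal T$.* Work on $\mathcal E$. Given $\mathcal T$, each treated mediator vector has law $\bigotimes_q\hat F_{1q}$, so $E(\hat\Gamma_k\mid\mathcal T)=\tilde\Gamma_k$. Let $\hat\chi_q^2=\int(\hat w_q-1)^2d\hat F_{1q}$, taken to be zero when $\hat F_{1q}$ is a point mass. Each summand of $\hat\Gamma_k$ has conditional second moment at most $e_k(\hat\chi^2)/4$.

Given $\mathcal T$, the different mediators remain independent. The values of one mediator for two treated subjects have correlation $-1/(n-1)$. The conditional expectation operator between these two values is diagonal in the orthogonal polynomials of $\hat F_{1q}$. Its eigenvalues are $(-1/(n-1))^i$, for all $i\ge0$ in $\mathcal N$ and for $i=0,1$ in $\mathcal B$.

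Expanding in the product basis, any square-integrable $h$ therefore satisfies
$$\operatorname{Cov}\{h(M_i),h(M_{i'})\mid\mathcal T\}\le\frac{\operatorname{Var}\{h(M_i)\mid\mathcal T\}}{n-1}$$
for the mediator vectors of distinct treated subjects. The outcomes are independent given the mediators. Taking $h=f\,e_k(\hat w-1)$ gives
$$\operatorname{Var}(\hat\Gamma_k\mid\mathcal T)\le\frac{e_k(\hat\chi^2)}{2n}. \tag{7}$$

*Step 2: the size of the weights.* Put $D_q=\bar M_{0q}-\bar M_{1q}$. In $\mathcal N$, we have $1+\hat\chi_q^2=\exp\{nD_q^2/(n-1)\}$ and $D_q\sim N(\delta_q,2/n)$. Thus
$$E\hat\chi_q^2=\sqrt{\frac{n-1}{n-5}}\exp\Big(\frac{n\delta_q^2}{n-5}\Big)-1\le C(\delta_q^2+1/n).$$

In $\mathcal B$, we have $\hat\chi_q^2=D_q^2/\{\bar M_{1q}(1-\bar M_{1q})\}$ when the denominator is positive. This is always at most $2n$. It is at most $4D_q^2/\tau$ unless $|\bar M_{1q}-\theta_{1q}|>\tau/2$, an event of probability at most $2e^{-n\tau^2/2}$. The same bound on $E\hat\chi_q^2$ follows. It also follows that $P(\mathcal E^c)\le C/n$ when $Q\le n^2$. In $\mathcal N$, the event $\mathcal E$ always holds.

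By independence across $q$,
$$Ee_k(\hat\chi^2)\le\frac{(\sum_qE\hat\chi_q^2)^k}{k!}\le\frac{C^k(1+Q/n)^k}{k!}. \tag{8}$$

*Step 3: the variance of the conditional mean.* Fix a complex $t$ with $|t|=1$. Put $\nu_q=(F_{0q}+F_{1q})/2$, and write
$$(1-t)\hat F_{1q}+t\hat F_{0q}=\nu_q+a_q+b_q,\qquad a_q=(t-\tfrac12)(F_{0q}-F_{1q}).$$
The measures $a_q$ and $b_q$ have total mass zero. The $b_q$ are independent and have mean zero.

The quantity $\int h\,d\hat F_{aq}$ is a conditional expectation of the sample mean of $h$. Since $F_{aq}\le2\nu_q$, its variance is at most $2\|h\|_{\nu_q}^2/n$. Together with the Cauchy–Schwarz inequality, this gives
$$\Big|\int h\,da_q\Big|^2\le\alpha_q^2\|h\|_{\nu_q}^2,\qquad E\Big|\int h\,db_q\Big|^2\le\eta\|h\|_{\nu_q}^2,$$
where $\alpha_q^2=9\chi_q^2/2$ and $\eta=10/n\le1/4$.

Let $f=\sum_Vf_V$ be the Hoeffding decomposition in $L_2(\bigotimes_q\nu_q)$. Expanding the product measure gives $\Psi(t)=\sum_T\Psi_T$, where
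$$\Psi_T=\sum_{U\subseteq T^c}\int f_{T\cup U}\;d\Big(\bigotimes_{q\in T}b_q\otimes\bigotimes_{q\in U}a_q\Big).$$
The $\Psi_T$ are orthogonal, and $\Psi_\emptyset=E\Psi(t)$. The norm of a tensor product of Hilbert space operators is the product of their norms. Hence
$$E|\Psi_T|^2\le\eta^{|T|}\Big(\sum_{U\subseteq T^c}\|f_{T\cup U}\|\prod_{q\in U}\alpha_q\Big)^2\le\eta^{|T|}\prod_q(1+2\alpha_q^2)\sum_{U\subseteq T^c}2^{-|U|}\|f_{T\cup U}\|^2.$$
Summing over $T\ne\emptyset$ gives
$$E|\Psi(t)-E\Psi(t)|^2\le e^{9\Lambda}\sum_V\|f_V\|^2\big\{(\tfrac12+\eta)^{|V|}-2^{-|V|}\big\}.$$
The expression in braces is at most $\eta|V|(3/4)^{|V|-1}\le2\eta$, and $\sum_V\|f_V\|^2\le1/4$. Averaging over the unit circle and using Parseval's identity, we obtain
$$\sum_k\operatorname{Var}(\tilde\Gamma_k)\le C/n. \tag{9}$$

Finally,
$$E(\hat\Gamma_k-\Gamma_k)^2\le E\{1_{\mathcal E}\operatorname{Var}(\hat\Gamma_k\mid\mathcal T)\}+\operatorname{Var}(\tilde\Gamma_k)+\Gamma_k^2P(\mathcal E^c).$$
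The proposition follows from (2) and (7)–(9). ∎

### A.4 Proof of Theorem 4.1

*Upper bound.* If $n<40$ or $(1+Q/n)^k\ge n$, use the estimator $0$ and apply (2). Otherwise $Q\le n^2$, and Proposition 5.1 applies.

*Lower bound of order $n^{-1/2}$.* Take $\theta_1=0$. Let $\delta_q=\Delta/\sqrt k$ for $q\le k$, and $\delta_q=0$ otherwise. Set the control outcomes to zero. Compare $f=0$ with
$$f(m)=\tfrac\varepsilon2\prod_{q\le k}\operatorname{sign}m_q,\qquad\varepsilon^2=\frac1{2n}.$$
The $\chi^2$ divergence is $(1+\varepsilon^2)^n-1<1$. The values of $\Gamma_k$ are $0$ and $\frac\varepsilon2\{2\Phi(\Delta/\sqrt k)-1\}^k$, both before and after the mediators are made binary. By (4), $R\ge c_kn^{-1/2}$ in both models.

*Lower bound for large $Q$.* Use Section A.2 with $g=s_{k-1}$ and $j=k$. By Lemmas A.1 and A.4, there is a $Q_0$, depending only on $k$ and $\Delta$, such that $\Gamma_k\ge c_k\varepsilon$ in both versions whenever $Q\ge Q_0$. If $Q\le\max(n,Q_0)$, the preceding bound already has the claimed order.

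Otherwise take
$$\rho=2n\Delta^2/Q,\qquad\varepsilon^2=a\min(1,Q^k/n^{k+1}),$$
with a small constant $a>0$. Then $n\varepsilon^2(2\rho)^k\le a(4\Delta^2)^k$. The quantity $2bn\varepsilon^2/Q$ is at most $8a$ if $k\ge2$, and at most $2a/\Delta^2$ if $k=1$. For $a$ small enough, (5) gives $\chi^2\le1$. Then (4) gives $R\ge c_k\varepsilon$, as required. ∎

### A.5 Proofs of Theorem 4.2 and Corollary 4.1

*Theorem 4.2(a).* Let $O$ be the random rotation. Then
$$E\|O\delta\|_\infty^4\le\sum_qE(O\delta)_q^4\le\frac{3\Delta^4}{Q+2}.$$
Apply Proposition 5.1 and Lemma A.2 conditionally on $O$. Since $(1+Q/n)^k/n\to0$, the estimators computed from the rotated data satisfy
$$\sup_{\mathcal N}E(\hat\Gamma_j-h_j)^2\to0,\qquad j=0,\dots,k. \tag{10}$$

Put $x=\|\delta\|_2$ and $t=x/\Delta\le1$. The operator $U_t\varphi(z)=E\varphi(tz+\sqrt{1-t^2}\,\zeta)$ is a contraction of $L_1(N(0,1))$. It sends $H_j$ to $t^jH_j$ and $W_\Delta$ to $W_x$. Therefore
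$$\Big|\mathrm{JNIE}+h_0-\sum_{j=0}^k\gamma_jh_j\Big|=\big|E[f(\theta_1+Z)\,\{U_t(W_\Delta-p_k)\}(u^TZ)]\big|\le\tfrac12E|W_\Delta-p_k|=\lambda_k.$$
Together with (10), this proves (a).

*Theorem 4.2(b).* Use Section A.2 with $g=\pm s_k$, $\varepsilon=1$ and $j=k+1$. By Lemmas A.1 and A.4, the joint effects are exactly $\pm\lambda_k$. By Lemma A.3, both mixtures are at total variation distance $o(1)$ from $P_0$. Now apply (4). ∎

*Corollary 4.1.* Under $P_{s_k}$, Lemma A.4 gives $\Gamma_1,\dots,\Gamma_k\to0$. A level $\alpha$ test rejects with probability at most $\alpha$ under $P_0$, and hence at most $\alpha+o(1)$ under $P_{s_k}$. The same bound holds for at least one $\sigma$, which proves (a).

An interval with uniform coverage contains $\pm\lambda_k$ with probability at least $1-\alpha$ under $P_{\pm s_k}$, respectively. So it contains both points with probability at least $1-2\alpha-o(1)$ under $P_0$. Again the bound holds for at least one $\sigma$, which proves (b). ∎

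### A.6 Proof of Theorem 4.3

*(a)* Suppose $\limsup(\log Q/\log n)\le1$. By Proposition 5.1, $\sum_{k=1}^d\hat\Gamma_k$ is uniformly consistent for $\sum_{k=1}^d\Gamma_k$ for each fixed $d$. By (2), the remainder is uniformly small when $d$ is large. Hence $R\to0$.

Otherwise, there are a $k$ and a subsequence along which $n=o(Q^{(k+1)/(k+2)})$. Compare $P_{s_k}$ with $P_0$, in the normal or the binary version. Their distance tends to zero, while their joint effects differ by $\frac12G_{s_k}(D)+o(1)$. This limit is positive by Lemma A.1, so (4) applies.

*(b), upper bound.* Put $\kappa=Q/n$ and $d=\lfloor\ell\rfloor$. The assumptions give $n=\kappa^\ell$ and $1\le\ell\le\log n\le\kappa$. For $0\le k\le d$,
$$\frac{\kappa^k}{k!\,n}=\frac{\kappa^{k-\ell}}{k!}\le\frac{\ell^{k-\ell}}{k!}\le e^\ell\ell^{-\ell}.$$
By Proposition 5.1 and the triangle inequality, $\sum_{k=1}^d(\hat\Gamma_k-\Gamma_k)$ has root mean square at most $C^\ell\ell^{-\ell/2}$. By (2), the omitted terms obey a bound of the same form, because $d+1\le2\ell$ and $(d+1)!\ge e^{-2\ell}\ell^\ell$.

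*(b), lower bound.* Let $j=d+1\ge2$ and
$$g(z)=H_j(\sqrt2z)\,e^{-z^2/2}/\sqrt{j!}.$$
The inequality of Indritz (1961) states that $|H_j(x)|\le\sqrt{j!}\,e^{x^2/4}$ for all real $x$. Hence $|g|\le1$. A change of variables gives
$$E[g(\zeta)\varphi(\zeta)]=(2\cdot j!)^{-1/2}E[H_j(\zeta)\varphi(\zeta/\sqrt2)].$$
So $g$ is orthogonal to the polynomials of degree less than $j$, and
$$G_g(\Delta)=(2\cdot j!)^{-1/2}e^{-\Delta^2/4}(\Delta/\sqrt2)^j.$$

Take $\rho=2\Delta^2/\kappa$ and $\varepsilon^2=(1+4\Delta^2)^{-j}/20$. Since $n\le\kappa^j$ and $n\le Q$, the bound (5) gives
$$1+\chi^2\le e^{1/20}(3/5)^{-1/2}<2.$$
By (4) and Lemma A.4, $R\ge\varepsilon G_g(\Delta)/8$. Finally, $j\le\ell+1\le2\ell$ and $j!\le(\ell+1)^{\ell+1}\le4^\ell\ell^\ell$. Hence $R\ge c^\ell\ell^{-\ell/2}$. ∎

### A.7 Proof of Theorem 4.4

*(a)* We use a moment argument in the spirit of Chen et al. (2024). For a single probit regression with slope vector $\beta$,
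$$Ef(\theta_1+t\delta+Z)=\tfrac12-\Phi(x+ty)$$
for some real $x$, where $y=\beta^T\delta/\sqrt{1+\|\beta\|_2^2}\in[-\Delta,\Delta]$. Thus
$$h_0=\tfrac12-\Phi(x),\qquad h_1=-y\,\Phi'(x),\qquad\mathrm{JNIE}=\Phi(x)-\Phi(x+y).$$
All three extend continuously to the compact set $[-\infty,\infty]\times[-\Delta,\Delta]$. The value of $h_0$ determines $x$. If $x$ is finite, $h_1$ then determines $y$, and if $x$ is infinite, JNIE is zero.

It follows that JNIE is a continuous function of $(h_0,h_1)$ on a compact subset of the plane. Extend it to a bounded, uniformly continuous function on the plane. Substituting the estimators in (10), with $k=1$, gives a uniformly consistent estimator.

*(b)* Fix $0<d_1<\dots<d_K<1$. Choose $v_1,\dots,v_K$ such that
$$\sum_i|v_i|=1,\qquad\sum_iv_id_i^{2r-1}=0\quad(r=1,\dots,K-1).$$
The Vandermonde determinant shows that $\sum_iv_id_i^{2K-1}\ne0$. The function $2\Phi-1$ is odd, and all its odd Taylor coefficients are nonzero. Hence
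$$J(x)=\sum_iv_i\{2\Phi(d_ix)-1\}$$
has a zero of order exactly $2K-1$ at the origin. Choose $\eta\in(0,1)$ with $J(\eta\Delta)\ne0$.

Let $\pi_i=|v_i|$, and define $t_i$ by $t_i/\sqrt{1+t_i^2}=\eta d_i\operatorname{sign}v_i$. Put
$$g(z)=\sum_i\pi_i\{2\Phi(t_iz)-1\}.$$
Then $|g|\le1$ and $G_g(x)=J(\eta x)$. So Section A.2 applies with $j=2K-1$ and $\varepsilon=1$. When $n=o(Q^{1-1/(2K)})$, Lemma A.3 gives $\mathrm{TV}(P_g,P_0)\to0$. The corresponding joint effects are $J(\eta\Delta)/2\ne0$ and $0$.

It remains to place these laws in $\mathcal N_K$. Use the regressions
$$P(Y=1\mid A=a,M=m)=\sum_i\pi_i\Phi\{-t_iu^Tm-L(1-a)\},$$
with every $t_i$ replaced by zero for the null. These give the required law in the treated arm, and the required joint effects, for every $L$. For fixed $n$ and $Q$, the two mixtures converge in total variation to $P_g$ and $P_0$ as $L\to\infty$. Inequality (4) completes the proof. ∎
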